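# Two Sorted Lists Suffice: Optimal Oblivious Projections for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Henzinger, Hu, Vötsch and Waingarten cluster high-dimensional data by projecting it onto a random line and sorting. They prove a ratio of $\widetilde O(k^4)$ for $k$-means and ask whether another projection to constant dimension does better. We answer this question and determine the best $k$-means ratio for every data-oblivious "project and sort" scheme.

We construct a random non-linear map to the plane that depends on neither the data nor $k$. Given any $k$ centers, sort both coordinates and send each point to the best of its four neighboring centers. This increases the $k$-means cost by a factor of only $O(\log k)$. With $t$ coordinates, the optimal ratio is $\Theta(k\log k)$ for $t=1$ and $\Theta(\log k/\log t)$ for $2\le t\le k$. For $k$-median, one coordinate already gives $O(\log k)$.

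Both departures from the original scheme are necessary. Linear maps lose $\Omega(k^2)$ for every constant $t$. Every oblivious map loses $\Omega(k^{4/t})$ if its image is clustered by Euclidean $k$-means.

## 1 Introduction

The expensive step in $k$-means clustering is deciding which center each point belongs to. For $n$ points in $\mathbb R^d$ and $k$ centers, the direct method takes $\Theta(ndk)$ time. On a line the step is easy, since after sorting each point has only two centers to consider.

The algorithm PRONE [CHHVW23] exploits this by projecting the data onto a Gaussian vector and clustering the resulting numbers. The projection is *oblivious*: it is drawn without looking at the data, so each point can be processed separately. The price is a factor $O(k^4)$ in the cost. The authors of PRONE end by asking whether a different projection to $O(1)$ dimensions gives a better guarantee in less than $ndk$ time. We study the sharp form of their question:

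> How well can one cluster using a constant number of sorted lists, if the sort keys are chosen before the data is seen?

Three approaches are closest to ours.

**A. One Gaussian projection** [CHHVW23]. **Plus:** It uses one list and is very fast. **Minus:** Its ratio is $\widetilde O(k^4)$ for $k$-means and $\widetilde O(k^2)$ for $k$-median.

**B. Johnson–Lindenstrauss projections** [CEMMP15, MMR19]. **Plus:** They preserve the cost of every partition up to $1+\varepsilon$. **Minus:** They need about $\log k$ dimensions, where assignment is still a nearest neighbor problem.

**C. Several quadtrees** [CLNSS20]. **Plus:** Three randomly shifted quadtrees, each of which can be stored as a sorted list, preserve squared distances up to $O(d^2)$ in expectation. This becomes $O(\log^2k)$ after dimension reduction. **Minus:** To our knowledge, neither the optimal ratio nor the number of lists needed was known.

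**Theoretical Results.** We obtain the following bounds for $k$-means. The lower bounds hold even when the $t$ coordinates are arbitrarily correlated.

| Oblivious map to $\mathbb R^t$ | Use of the image | Best ratio |
|---|---|---|
| arbitrary | solve $k$-means on it | $\Omega(k^{4/t})$ |
| linear, $t=O(1)$ | sort each coordinate | $\Omega(k^2)$ |
| arbitrary, $t=1$ | sort | $\Theta(k\log k)$ |
| arbitrary, $2\le t\le k$ | sort each coordinate | $\Theta(\log k/\log t)$ |

A second coordinate thus improves the ratio exponentially, to the guarantee of $k$-means++ [AV07]. Any constant number of further coordinates gains only a constant factor. A single construction attains both tight bounds. For every fixed $\varepsilon>0$, a variant of it can be evaluated with overhead $k^\varepsilon$ in place of $k$.

**Related Work.** Sorted lists are a classical tool for proximity search. Examples include LSH forests [BCG05] and locality-sensitive orderings [CHJ20, Fil23]. The latter protect every pair of points, and their number grows with the dimension or the size of the dataset.

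Each level of our map is the partition induced by a Gaussian max-stable process [Smi90, KSH09]. It is a smooth version of ball carving [CCGGP98, AI06]. Using independent trees to control squared distances is due to [CLNSS20]. Combining these known ideas would give $O(\log k)$ with three lists. Our upper bounds for one and two lists need a new argument. Its telescoping over scales resembles [FRT04] and the quadtree analysis of [CJLW22], but uses Gaussian width as the potential.

Our lower bounds adapt the noise-operator method for hashing lower bounds [MNP07] and the rotation argument of [KO12]. Lower bounds for clustering after Gaussian projection appear in [MMR19, NSIZ21].

Without the restriction to few lists, $k$-means has an $O(c)$-approximation in roughly $dn^{1+1/c}$ time [JJLL25], and coresets can be built in near-linear time [DSS24]. On the line, $k$-means is solvable exactly in $O(n\log n)$ time [CL26]. The first row of the table shows that even an exact solver cannot remove the factor $k^4$ from PRONE.

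## 2 Overview of Our Projection and Proof Techniques

One coordinate of the map is generated as follows. The $t$ coordinates are independent.

1. For each *level* $\ell\in\mathbb Z$, draw a unit-rate Poisson process $s_{\ell,1}<s_{\ell,2}<\cdots$ and independent vectors $g_{\ell,i}\sim N(0,I_d)$.
2. Give a point $x$ the *label*
$$h_\ell(x)=\arg\max_i\ \big(2^{-\ell}\langle g_{\ell,i},x\rangle-\ln s_{\ell,i}\big).$$
3. Order two points by their labels at the highest level where these differ.

This order comes from a real key. Let $\ell_0\ge0$ be least such that $h_\ell(x)=1$ for all $\ell>\ell_0$. The key is $\ell_0$ plus the ternary fraction whose digits are the blocks $1^{h_\ell(x)-1}0$ for $\ell=\ell_0,\ell_0-1,\dots$. By Lemma 3.3, keys are almost surely well defined and distinct on any fixed finite set.

Now let $f:\mathbb R^d\to\mathbb R^t$ be any map. Each coordinate of $f$ orders $\mathbb R^d$, with ties broken lexicographically. A center $c\in C$ is *adjacent* to $x$ if, in at least one of these orders, no center lies strictly between $x$ and $c$. For a fixed exponent $z\ge1$, write
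$$\mathrm{cost}_z(X,C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^z,\qquad \mathrm{cost}^f_z(X,C)=\sum_{x\in X}\ \min_{c\text{ adjacent to }x}\|x-c\|^z .$$
The cases $z=2$ and $z=1$ are $k$-means and $k$-median.

**Theorem 2.1.** *Fix a dataset $X$ and a set $C$ of at most $k$ centers, and draw $f$ as above. With probability at least $0.9$, we have $\mathrm{cost}_z^f(X,C)\le\alpha\cdot\mathrm{cost}_z(X,C)$, where*

- *(a) $\alpha=O\big((\log k/\log t)^{z/2}\big)$ if $\max\{z,2\}\le t\le k$;*
- *(b) $\alpha=O(\log k)$ if $z=1$ and $t=1$;*
- *(c) $\alpha=O(k\log k)$ if $z=2$ and $t=1$.*

A *sorted clustering* is a partition of $X$ into at most $k$ clusters, each with a seed among its own points, such that every point is adjacent to its cluster's seed. Adjacency here refers to the set of seeds. The output of PRONE is a sorted clustering, as is every partition of one list into $k$ intervals.

We measure the cost of a partition in $\mathbb R^d$, with the best center for each cluster, and write $\mathrm{opt}$ for the minimum over all partitions into $k$ parts. Restricting centers to data points loses at most a factor $2^z$. Theorem 2.1 therefore yields a sorted clustering of cost $O(\alpha)\cdot\mathrm{opt}$.

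The next two theorems allow any random measurable map $f:\mathbb R^d\to\mathbb R^t$, whose distribution may depend on $k$ and $d$. They assume that $d$ is at least a large constant times $\log k$.

**Theorem 2.2.** *There is a dataset on which, with probability at least $1/2$, every sorted clustering costs at least $\alpha\cdot\mathrm{opt}$, where*

- *(a) $\alpha=\Omega\big((\log k/\log 2t)^{z/2}\big)$ if $t\le k$;*
- *(b) $\alpha=\Omega(k^{z-1}\log^{z/2}k)$ if $t=1$;*
- *(c) $\alpha=\Omega(k^z)$ if $f$ is linear and $t$ is constant.*

**Theorem 2.3.** *There is a dataset $X$ on which, with probability at least $1/2$, some optimal $k$-means partition of $f(X)$ costs $\Omega(k^{4/t})\cdot\mathrm{opt}$ in the original space.*

**Theorem 2.4.** *Fix $\varepsilon>0$. There is an oblivious map to $\mathbb R^2$ with the following property. Suppose we are given $X$, at most $k$ centers $C\subseteq X$, and a bound $\Phi$ on the ratio of the largest to the smallest non-zero distance in $X$. Then the two lists and the assignment can be computed in expected time*
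$$O(\mathrm{nnz}(X)\log k)+nk^{\varepsilon}\,\mathrm{polylog}(n\Phi).$$
*With probability at least $0.8$, the assignment costs $O_\varepsilon(\log k)\cdot\mathrm{cost}_2(X,C)$.*

### 2.1 Approximation Guarantees from Two Lists

Let $x$ be at distance $r$ from its nearest center. Level $\ell$ separates the two with probability $O(r/2^\ell)$. It may also leave $x$ together with centers as far away as $2^\ell\sqrt{\log k}$. One list therefore sends $x$ to distance $R$ with probability $O(\sqrt{\log k}\cdot r/R)$. With two lists, each scale $R$ contributes $O(r^2\log k)$ to the expected cost. About $\log k$ scales matter, which gives $\log^2k$.

We show that these two logarithms do not multiply. The factor $\sqrt{\log k}$ arises only when the directions from $x$ to the centers at distance $R$ have large Gaussian width. At coarser levels, such a set of centers protects $x$: however $x$ is cut from its nearest center, one of them very likely stays with it. So the width is paid only at scales where it doubles, and these payments form a geometric series.

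### 2.2 Approximation Guarantees from One List

With one list, the expected squared distance is dominated by rare events, which we must exclude for all points at once. Each such event is a near-tie between two labels at some center. We bound the probability of a harmful near-tie by placing a test point in a fresh dimension and applying the estimate above to it.

## 3 Preliminaries

Datasets are multisets, and implied constants may depend on $z$. We assume throughout that $k$ exceeds a large constant. This is harmless, since $k$ only bounds $|C|$ from above and approximation ratios are at least $1$.

### 3.1 Gaussian Estimates

**Definition 3.1.** The *width* of a finite set $U$ seen from $x\notin U$ is
$$w_x(U)=\mathbb E\max_{u\in U}\Big\langle g,\frac{u-x}{\|u-x\|}\Big\rangle,\qquad g\sim N(0,I),$$
with $w_x(\emptyset)=0$.

We use four standard facts. Write $\mu$ for the standard Gaussian measure.

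- **(G1)** If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2\lambda^2/2}$. Each one-sided deviation by $a$ has probability at most $e^{-a^2/2\lambda^2}$.
- **(G2)** The maximum of $M$ centered Gaussians of variance at most $\lambda^2$ has mean at most $\lambda\sqrt{2\ln M}$. For $M$ independent standard Gaussians, the mean is at least $\frac12\sqrt{\ln M}$.
- **(G3)** (Gordon [Gor85].) For a finite set $V$ of unit vectors, independent standard Gaussian vectors $g,g_1,\dots,g_M$, and independent standard Gaussians $\xi_1,\dots,\xi_M$,
$$\mathbb E\min_{v\in V}\max_i\langle g_i,v\rangle\ \ge\ \mathbb E\max_i\xi_i-\mathbb E\max_{v\in V}\langle g,v\rangle .$$
- **(G4)** (Hypercontractivity; see [OD14].) If $x,y$ are standard Gaussian vectors with correlation $\cos\theta\ge0$, then $\Pr[x,y\in A]\le\mu(A)^{1+\tan^2(\theta/2)}$.

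### 3.2 A Single Level

Fix a level $\ell$. A pair $(g,s)$ has *score* $2^{-\ell}\langle g,x\rangle-\ln s$ at $x$. The pair with the highest score is the *winner*, and the others are *rivals*. A rival's *deficit* is the winner's score minus its own. The smallest deficit is the *margin* at $x$.

For $u\neq x$, put $v=(u-x)/\|u-x\|$ and $\theta=2^{-\ell}\|u-x\|$. If $(g,s)$ is the winner at $x$, the *speed* of a rival $(g',s')$ is $\langle g'-g,v\rangle$. The rival *overtakes at $u$* if its deficit is less than $\theta$ times its speed. Almost surely, $h_\ell(u)\ne h_\ell(x)$ exactly when some rival overtakes.

**Definition 3.2.** The event $\mathrm{Cut}^0_\ell(x,u)$ is $h_\ell(u)\neq h_\ell(x)$. For $\beta>0$, the event $\mathrm{Cut}^\beta_\ell(x,u)$ is that $\theta\le1$ and some rival overtakes at $u$ with speed at least $\beta$.

We may always assume that $x=0$. Indeed, with $a=2^{-\ell}x$, the map
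$$(g,s)\mapsto\big(g-a,\ s\,e^{-\langle g,a\rangle+\|a\|^2/2}\big)$$
preserves the intensity $\mu(dg)\,ds$. It carries scores at $x+y$ to scores at $y$, up to a term common to all pairs.

When $x=0$, the winner has independent $g\sim N(0,I)$ and $s\sim\mathrm{Exp}(1)$. Given the winner, the rivals form a Poisson process on $\{s'>s\}$. The number of overtaking rivals with $g'\in A$ is therefore Poisson with mean
$$s\cdot\mathbb E_{g'}\big[(e^{\theta\langle g'-g,v\rangle}-1)_+\,\mathbf 1_{g'\in A}\big].\tag{1}$$

### 3.3 A Simple Lemma

**Lemma 3.3.** *With the notation above:*

- *(a) $\Pr[\mathrm{Cut}^\beta_\ell(x,u)]\le e^4\theta e^{-\beta}$.*
- *(b) $e^{-\theta-\theta^2}\le\Pr[h_\ell(u)=h_\ell(x)]\le e^{-\theta^2/8}$.*
- *(c) The margin at a fixed point is at most $\kappa$ with probability at most $\kappa$.*
- *(d) Suppose $\theta\le1$, the labels of $x$ and $u$ differ, and the margin at $u$ is at least $\rho2^{-\ell}$. Then $\mathrm{Cut}_\ell^\beta(x,u)$ holds with $\beta=\rho/\|u-x\|$.*

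*Proof.* Let $Y=\langle g'-g,v\rangle\sim N(0,2)$.

(a) The case $\theta>1$ is trivial. For $\theta\le1$, convexity gives
$$(e^{\theta Y}-1)_+\mathbf 1_{Y\ge\beta}\le\theta e^{2Y-\beta}.\tag{2}$$
Take expectations in (1).

(b) Integrating out $s$ shows that the probability equals $\mathbb E_g\big[1/\mathbb E_{g'}e^{\theta Y_+}\big]$. By Jensen's inequality and (G1), this is at least $1/\mathbb Ee^{\theta Y_+}\ge e^{-\theta-\theta^2}$. The inner expectation is at least both $1$ and $e^{\theta^2/2-\theta\langle g,v\rangle}$. Using the geometric mean of these gives the upper bound.

(c) The ratio $s_1/s_2$ is uniform on $[0,1]$.

(d) The winner at $u$ trails the winner at $x$ when scored at $x$, and leads it by at least $\rho2^{-\ell}$ at $u$. The total change is $\theta$ times its speed. ∎

## 4 Approximation Guarantees from Two Lists

Consider one list. The *level-$j$ cell* of $x$ is the set of points that share its labels at all levels $\ell\ge j$. Every cell is an interval of the order.

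For $x\notin C$, let $J$ be the highest level at which the cell of $x$ contains no center. The *home* of $x$ is the non-empty set of centers in its level-$(J+1)$ cell. Let $\Delta$ be the largest distance from $x$ to a center in its home. Since cells are intervals, some center of the home is adjacent to $x$. Hence $x$ pays at most $\Delta^z$. Points of $C$ pay nothing, and we ignore them.

The following is our main lemma. Put $K=2^{15}$.

**Lemma 4.1 (Width Is Paid Once).** *Let $x\notin C$, let $c\in C$ be any center, and put $r=\|x-c\|$. Let $U\subseteq C$ lie at distance at least $R$ from $x$, with $w_x(U)\le W$ for some $W\ge1$. For $\beta\ge0$, let $\mathcal H^\beta$ be the event that the home of $x$ meets $U$ and $\mathrm{Cut}_\ell^\beta(x,c)$ holds for some $\ell\ge J$. Then*
$$\Pr[\mathcal H^\beta]=O(We^{-\beta}r/R).$$
*If in addition some $U'\subseteq C$ within distance $R/K$ of $x$ has $w_x(U')\ge W/4$, then*
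$$\Pr[\mathcal H^\beta]=O(e^{-\beta}r/R).$$

The level-$J$ cell does not contain $c$. So $\mathcal H^0$ is simply the event that the home meets $U$. A second lemma limits the number of relevant scales.

**Lemma 4.2 (Distant Centers).** *Fix $q\ge1$. There is an event $\mathcal G$ of probability $1-o(1)$, as $k\to\infty$, such that every $x$ at distance $r>0$ from $C$ satisfies*
$$\mathbb E\big[\Delta^q\,\mathbf 1_{\mathcal G}\,\mathbf 1_{\Delta\ge k^4r}\big]=O(r^q).$$

*Proof of Theorem 2.1(a,b) assuming Lemmas 4.1 and 4.2.* Fix $x$, and let $c$ be its nearest center, at distance $r$. Define
$$W(R)=1+w_x(\{u\in C:\|u-x\|\le2R\}).$$
This function is non-decreasing, and it is $O(\sqrt{\log k})$ by (G2).

Consider the scales $R=r,2r,4r,\dots$ below $k^4r$. Set $\omega(R)=1$ if $W(R/2K)\ge W(R)/2$, and $\omega(R)=W(R)$ otherwise. Set $\omega=0$ at larger scales. We claim that on the scales below $k^4r$,
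$$\Pr[R\le\Delta<2R]=O(\omega(R)\,r/R).$$
This is the first bound of Lemma 4.1 when $\omega(R)=W(R)$ or $W(R)\le4$. Otherwise the centers within distance $R/K$ have width at least $W(R)/2-1\ge W(R)/4$, and the second bound applies.

At a scale with $W(R/2K)<W(R)/2$, we have $W(R)^q\le2\big(W(R)^q-W(R/2K)^q\big)$. These differences telescope, so
$$\sum_R\omega(R)^q=O(\log k+\log^{q/2}k).\tag{3}$$

Let $\hat\Delta=\Delta\mathbf 1_{\Delta<k^4r}$. Then
$$p(R):=\Pr[\hat\Delta\ge R]=O(r/R)\sum_{i\ge0}2^{-i}\omega(2^iR).$$
Take $\lceil q\rceil$ independent lists, indexed by $a$. By convexity and (3),
$$\mathbb E\min_a\hat\Delta_a^q\le\sum_R(2R)^qp(R)^q=O\big(r^q(\log k+\log^{q/2}k)\big).$$
Also $\min_a\Delta_a^q\le\min_a\hat\Delta_a^q+\sum_a(\Delta_a-\hat\Delta_a)^q$. Let $\mathcal G^*$ be the event that $\mathcal G$ holds in all these lists. Lemma 4.2 gives
$$\mathbb E\big[\mathbf 1_{\mathcal G^*}\min_a\Delta_a^q\big]=O\big(r^q(\log k+\log^{q/2}k)\big).\tag{4}$$

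The event $\mathcal G^*$ does not depend on $x$. Summing (4) over $X$ with $q=1$ and applying Markov's inequality proves (b). For $q=\max\{z,2\}$, inequality (4) and Jensen's inequality give
$$\mathbb E\big[\mathbf 1_{\mathcal G^*}\min_a\Delta_a^z\big]=O(r^z\log^{z/2}k).\tag{5}$$
This proves (a) when $t$ is bounded by a constant.

For large $t$, put $\theta=\frac14\sqrt{\ln t}\ge1$ and choose $j$ with $\theta/2<r/2^j\le\theta$. By Lemma 3.3(b), the level-$j$ cell of $x$ contains $c$ with probability at least $e^{-2\theta-4\theta^2/3}\ge t^{-1/4}$. It contains a center at distance at least $R_0=2^{j+2}\sqrt{\ln k}$ with probability at most $1/k$. Hence $\Pr[\Delta<R_0]\ge t^{-1/4}/2$.

Use $\lceil q\rceil$ lists for (5). All of the remaining lists, at least $t/2$ of them, have $\Delta\ge R_0$ with probability at most $e^{-t^{3/4}/4}$. The expected payment of $x$ on $\mathcal G^*$ is thus at most
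$$R_0^z+e^{-t^{3/4}/4}\,O(r^z\log^{z/2}k)=O\big(r^z(\log k/\log t)^{z/2}\big).$$
Markov's inequality completes the proof. ∎

### 4.1 Proof of Lemma 4.1

We need two estimates. The first says that a set of small width is excluded at fine levels. The second says that a set of large width is retained at slightly coarser levels, even when $c$ is lost.

**Lemma 4.3 (Narrow Sets Stay Out).** *Let $U,R,W$ be as in Lemma 4.1, and suppose $a:=R/2^\ell\ge128W$. The probability that $h_\ell(u)=h_\ell(x)$ for some $u\in U$ is at most $3e^{-a^2/2^{16}}$.*

**Lemma 4.4 (Wide Sets Get In).** *Let $U'$ be a finite set within distance $R'$ of $x$, with $w_x(U')\ge W'>0$. Suppose $2^j\ge8R'/W'$. The probability that the level-$j$ cell of $x$ misses $U'$ and $\mathrm{Cut}^\beta_\ell(x,c)$ holds for some $\ell\ge j$ is*
$$O\big(e^{-\beta}r/(2^jW')\big).$$

*Proof of Lemma 4.1 assuming Lemmas 4.3 and 4.4.* Let $j$ be the largest level with $2^{j+2}\le R/(128W)$. Then $2^j>R/(1024W)$.

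Suppose $\mathcal H^\beta$ holds with $J\ge j$. Then $\mathrm{Cut}^\beta_\ell(x,c)$ holds for some $\ell\ge j$. By Lemma 3.3(a), this has probability $O(e^{-\beta}r/2^j)=O(We^{-\beta}r/R)$. The level-$j$ cell also contains no center. If $U'$ exists, Lemma 4.4 with $R'=R/K$ and $W'=W/4$ improves the bound to $O(e^{-\beta}r/R)$.

Now suppose $\mathcal H^\beta$ holds with $J=i<j$, and let $\ell\ge i$ be a level of the cut. A point of $U$ shares the label of $x$ at both levels $i+1$ and $i+2$. One of these levels differs from $\ell$ and is therefore independent of the cut. Put $a_i=R/2^{i+2}$. By Lemmas 3.3(a) and 4.3, the total probability is at most
$$\sum_{i<j}\sum_{\ell\ge i}O(e^{-\beta}r/2^\ell)\,e^{-a_i^2/2^{16}}=O(e^{-\beta}r/R)\sum_{i<j}a_ie^{-a_i^2/2^{16}}=O(e^{-\beta}r/R).\qquad∎$$

*Proof of Lemma 4.3.* Assume $x=0$, and let $V$ be the set of directions to $U$. Put $b=a/16\ge8W$ and $M=\lceil e^{b^2}\rceil$. Consider the first $M$ rivals, and define
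$$Z=\min_{v\in V}\ \max_{2\le i\le M+1}\langle g_i-g_1,v\rangle .$$
By (G2) and (G3), $\mathbb EZ\ge b/2-2W\ge b/4$. Since $Z$ is $\sqrt2$-Lipschitz, $\Pr[Z\le b/8]\le e^{-b^2/256}$.

The ratio $s_1/s_{M+1}$ is distributed as the minimum of $M$ uniform variables. So all $M$ deficits are at most $2b^2$, except with probability $Me^{-2b^2}\le2e^{-b^2}$.

Outside these two events, each $u\in U$ has a rival with deficit at most $2b^2=a\cdot b/8$ and speed greater than $b/8$. That rival overtakes at $u$. ∎

*Proof of Lemma 4.4.* For bounded $W'$ the claim follows from Lemma 3.3(a), so let $W'$ be large. Assume $x=0$. Put $m=\lceil2\log_2W'\rceil$. Call the levels $j,\dots,j+m$ *low* and those above them *high*. Let $(g^{(i)},s^{(i)})$ be the winner at level $j+i$.

*Choosing one point for all low levels.* Take weights $a_i$ proportional to $1/(i+1)$, with $\sum_{i=0}^ma_i^2=1$. Then $a_i\ge1/(2i+2)$, and $G=\sum_ia_ig^{(i)}$ is a standard Gaussian vector. Let $u\in U'$ be a point whose direction $v$ maximizes $\langle G,v\rangle$. Define
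$$b_i=\frac{W'}{8(i+1)},\qquad\eta=\sum_{i=0}^me^{-b_i^2/2}\le W'^{-2}.$$
Let $F$ be the event that $\langle g^{(i)},v\rangle\ge b_i$ for all $i$.

By (G1), $\langle G,v\rangle\ge W'/2$ except with probability $e^{-W'^2/8}\le\eta$. Given such a $G$, the variable $\langle g^{(i)},v\rangle$ is Gaussian with mean $a_i\langle G,v\rangle\ge2b_i$ and variance at most $1$. Hence $\Pr[\overline F]\le2\eta$.

Condition on the low winners, and suppose $F$ holds. A rival that overtakes at $u$ at level $j+i$ must have $g'$ in
$$A_i=\{g':\langle g',v\rangle>b_i\},\qquad\text{and }\mu(A_i)\le\eta .$$
We also have $\|u\|/2^{j+i}\le W'/(8\cdot2^i)\le b_i$. By (1), with $\xi\sim N(0,1)$, the expected number of such rivals is at most
$$s^{(i)}\,\mathbb Ee^{b_i(\xi-b_i)}=s^{(i)}e^{-b_i^2/2}.$$
Write $T=\sum_is^{(i)}e^{-b_i^2/2}$, so that $\mathbb ET^2\le2\eta^2$. Let $S$ be the event that $u$ is separated from $x$ at a low level. We have shown that $\Pr[S]\le3\eta$.

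*Losing both points at low levels.* Fix $i\le m$ and put $\theta=r/2^{j+i}$. We claim that
$$\Pr\big[S\cap\mathrm{Cut}^\beta_{j+i}(x,c)\big]=O(\theta e^{-\beta}\sqrt\eta).\tag{6}$$
If $\theta>1$, the event is empty for $\beta>0$, and for $\beta=0$ we use $\Pr[S]\le3\eta$.

Let $\theta\le1$, and put $Q=s^{(i)}e^{-2\langle g^{(i)},c/r\rangle}$. Then $\mathbb EQ^2=O(1)$. Condition on the low winners again. By (1), (2) and the Cauchy–Schwarz inequality, for any set $A$ the expected number of rivals with $g'\in A$ that witness the cut is at most $e^4\theta e^{-\beta}Q\sqrt{\mu(A)}$.

On $F$, there are two ways for both events to occur. One rival may overtake at both $c$ and $u$, in which case its vector lies in $A_i$. Or two distinct rivals may do so. In a Poisson process, the expected number of such pairs is the product of the two means. The conditional probability of the event in (6) is therefore at most
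$$e^4\theta e^{-\beta}\,Q\,\big(\mathbf 1_{\overline F}+\sqrt\eta+T\big).$$
A second application of Cauchy–Schwarz gives (6). Summing over $i$ gives $O(e^{-\beta}r/(2^jW'))$.

*High levels.* The cut occurs at a high level with probability $O(e^{-\beta}r/2^{j+m})$, which is small enough. The remaining case is a cut at a low level together with separation of $u$ at a high level. The point $u$ depends only on the low levels. Given those, it is separated at a high level with probability $O(R'/2^{j+m})=O(1/W')$. Multiplying by the probability $O(e^{-\beta}r/2^j)$ of a low cut finishes the proof. ∎

### 4.2 Proof of Lemma 4.2

For each ordered pair of distinct centers $c,u$, put $D=\|c-u\|$ and choose $j$ with $2^j\le D/k^{0.1}<2^{j+1}$. Let $\mathcal G$ be the event that, for every such pair,

- $h_j(c)\ne h_j(u)$, and
- the margin at $c$ is at least $Dk^{-3}2^{-\ell}$ at every level $\ell\ge j$.

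By Lemma 3.3(b,c), this event fails with probability at most $k^2(e^{-k^{0.2}/8}+4k^{-2.9})=o(1)$.

Let $c$ be the center nearest to $x$, and let $u$ be a center with $\|x-u\|\ge k^4r$. Then $D\ge\|x-u\|/2$. Suppose $\mathcal G$ holds and $u$ is in the home of $x$.

The point $x$ must be separated from $c$ at some level $\ell\ge j$. Otherwise its home would lie in the level-$j$ cell of $c$, which excludes $u$. By Lemma 3.3(d), $\mathrm{Cut}^\beta_\ell(x,c)$ holds with $\beta=D/(k^3r)\ge k/2$. By Lemma 3.3(a), this has probability $O(e^{-\beta})$.

So $u$ contributes $O\big((2k^3\beta r)^qe^{-\beta}\big)=O(r^q/k)$ to the expectation. Summing over $u$ proves the lemma. ∎

## 5 Approximation Guarantees from One List

We now prove Theorem 2.1(c). Put $L=\ln k$. In this section a *scale* $R$ is an integer power of two. Let $B$ be the largest power of two not exceeding $k^{1/4}$, and let $R_\downarrow$ be the largest integer power of $B$ not exceeding $R$. Scales with the same $R_\downarrow$ form a *block*.

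Order the centers so that each is as far as possible from its predecessors. Let $\delta(c)$ be that distance, with $\delta=\infty$ for the first center. The points of $N_\eta=\{c:\delta(c)>\eta\}$ are more than $\eta$ apart, and every center is within $\eta$ of $N_\eta$.

For a center $p$ and a scale $R$, define
$$U(p,R)=\{u\in C:R/2\le\|u-p\|\le4R\},$$
$$W_p(R)=2+w_p(\{u\in C:R_\downarrow/2\le\|u-p\|\le4R\}).$$
The function $W_p$ is $O(\sqrt L)$ and non-decreasing within each block. Put $K'=32K$. Set $\omega(p,R)=1$ if $R/K'\ge R_\downarrow$ and $W_p(R/K')\ge W_p(R)/2$. Otherwise set $\omega(p,R)=W_p(R)$.

Call $(p,R)$ a *site* if $\delta(p)>R_\downarrow/k^5$ and $U(p,R)\ne\emptyset$.

**Lemma 5.1.** *We have $\sum_{\mathrm{sites}}\omega(p,R)^2=O(kL)$. Moreover, if $x\notin C$ and $\|x-p\|\le R/k$, then the event of Lemma 4.1 for $c=p$ and $U=U(p,R)$ satisfies*
$$\Pr[\mathcal H^\beta]=O\big(\omega(p,R)\,e^{-\beta}\|x-p\|/R\big).\tag{7}$$

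*Proof of Theorem 2.1(c) assuming Lemma 5.1.* Fix a site $(p,R)$, and abbreviate $U=U(p,R)$ and $\omega=\omega(p,R)$. Choose $j$ with $2^j\le R/k^{0.1}<2^{j+1}$. For a large constant $A_0$, put
$$\rho=\frac{\omega R}{A_0kL}\le\frac Rk .$$

*Near-ties.* Call a rival at $p$, at a level $\ell\ge j$, *close* if its deficit is at most $k^{-0.8}R2^{-\ell}$. These thresholds sum to $O(k^{-0.7})$. Given the winners, the number of close rivals is Poisson, and its mean has second moment $O(k^{-1.4})$. There are $O(kL)$ sites. So with probability $1-o(1)$, no site has two close rivals.

Let $y$ be a fixed point with $\|y-p\|\le R/k$. A rival at a level $\ell\ge j$ that is not close needs speed at least $k^{0.2}$ to overtake at $y$. By Lemma 3.3(a),
$$\Pr[\text{some such rival overtakes at }y]=O(e^{-k^{0.2}}).\tag{8}$$

Suppose there is exactly one close rival, at level $\ell$. The *flipped labels* are the labels of $p$ at levels $\ge j$, with that rival substituted at level $\ell$. Call the site *bad* if both of the following hold:

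- the close rival has deficit at most $\rho2^{-\ell}$;
- a point with the flipped labels would have $J\ge j$ and a home that meets $U$.

*Bad sites are rare.* Append a fresh Gaussian coordinate to every $g_{\ell,i}$. This gives our construction in $\mathbb R^{d+1}$ and changes no label in $\mathbb R^d$. Consider the test point $y=(p,\rho)$.

Given that the site is bad, the speed of the close rival towards $y$ has distribution $N(0,2)$. It exceeds $1$ with probability greater than $0.2$, and then the rival overtakes at $y$. Unless the event in (8) occurs, $y$ then has the flipped labels, so its home meets $U$. Applying (7) to $y$ gives
$$0.2\Pr[\text{bad}]\le O(\omega\rho/R)+O(e^{-k^{0.2}})=O\Big(\frac{\omega^2}{A_0kL}\Big).$$
By Lemma 5.1, we can choose $A_0$ so that a bad site exists with probability at most $0.01$.

Let $\mathcal G'$ be the event that no site is bad, no site has two close rivals, and the event $\mathcal G$ of Lemma 4.2 holds. Then $\Pr[\mathcal G']\ge0.98$.

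*The cost of a data point.* Let $x$ have nearest center $c$, at distance $r>0$. By Markov's inequality, it suffices to show that $\mathbb E[\Delta^2\mathbf 1_{\mathcal G'}]=O(kLr^2)$. We bound the contribution of the event $R\le\Delta<2R$ for each scale $R$.

Scales $R\le2kr$ contribute $O(k\sqrt L\,r^2)$ in total, by the first bound of Lemma 4.1. Scales $R\ge k^4r$ contribute $O(r^2)$, by Lemma 4.2.

For a scale $2kr<R<k^4r$, let $p$ be the point of $N_{R_\downarrow/k^5}$ nearest to $c$. It depends only on the block of $R$, and $\|x-p\|\le2r\le R/k$. If $R\le\Delta<2R$, then $(p,R)$ is a site and the home of $x$ meets $U=U(p,R)$.

We discard two events. One is the event in (8) for $y=x$. The other is that a point of $U$ shares the level-$j$ label of $x$. By Lemma 3.3(b), the two together have probability $O(ke^{-k^{0.2}/128})$. They contribute $O(r^2)$ over all these scales.

Outside them we have $J\ge j$. The labels of $x$ and $p$ differ at some level $\ell\ge J$. On $\mathcal G'$, this forces $x$ to have the flipped labels, with the flip at level $\ell$. As the site is not bad, the margin at $p$ at that level exceeds $\rho2^{-\ell}$. By Lemma 3.3(d), the event $\mathcal H^{\beta_R}$ holds with $\beta_R=\rho/(2r)$. By (7), the contribution of $R$ is
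$$O\big(\omega Rr\,e^{-\beta_R}\big)=O(kLr^2)\cdot\beta_Re^{-\beta_R}.$$

The scales in question meet $O(1)$ blocks. Within a block, split them according to whether $\omega=1$ or $\omega=W_p(R)$. Along each of these two subsequences, $\beta_R$ at least doubles at every step. Hence $\sum_R\beta_Re^{-\beta_R}=O(1)$. ∎

### 5.1 Proof of Lemma 5.1

For fixed $p$, the sum of $\omega(p,R)^2$ over one block is $O(L)$. Indeed, the first $\log_2K'$ scales contribute $O(L)$ each, and the rest are bounded as in (3).

A site with $\delta(p)\le10R$ has $\delta(p)/10\le R\le k^6\delta(p)$. For each $p$, these scales meet $O(1)$ blocks. Such sites therefore contribute $O(kL)$.

Now consider a site with $\delta(p)>10R$. Pick $u\in U(p,R)$ and a point $q\in N_{R/4}$ within $R/4$ of $u$. Then $0<\|q-p\|\le4.25R$. Since $p\in N_{10R}$, we have $q\notin N_{10R}$, so $R/4<\delta(q)\le10R$. Given $q$, there are $O(1)$ choices for $R$. Given $q$ and $R$, there is at most one choice for $p$, because the points of $N_{10R}$ are more than $10R$ apart. So there are $O(k)$ such sites, and each contributes $O(L)$.

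It remains to prove (7). Moving the viewpoint from $p$ to $x$ changes the direction to each center in the definition of $W_p$ by at most $2(R/k)/(R_\downarrow/2)\le4k^{-3/4}$. By (G2), the widths change by at most $1$.

Thus $U(p,R)$ is at distance at least $R/4$ from $x$, and its width from $x$ is at most $W_p(R)$. The first bound of Lemma 4.1 gives (7) unless $\omega(p,R)=1$ and $W_p(R)\ge12$.

In that case, let $U'$ be the set defining $W_p(R/K')$. It lies within distance $8R/K'=(R/4)/K$ of $x$. Its width from $x$ is at least $W_p(R)/2-3\ge W_p(R)/4$. The second bound of Lemma 4.1 now gives (7). ∎

## 6 Lower Bounds for Oblivious Projections

In each proof we fix $f$ and draw a random dataset from a distribution that does not depend on $f$. Averaging then yields one dataset that is hard for the random map.

Say that a set *blocks* a pair $(x,y)$ in an order if one of its points lies strictly between $x$ and $y$. A *$\theta$-pair* is a pair of standard Gaussian vectors with correlation $\cos\theta$.

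**Lemma 6.1.** *Fix a measurable total order on $\mathbb R^d$, and let $0<\theta\le1$. A set of $m$ independent standard Gaussian points fails to block an independent $\theta$-pair with probability at most $4m^{-\theta^2/8}+e^{-\sqrt m}$.*

*Proof of Theorem 2.2 assuming Lemma 6.1.* The dataset consists of $k$ independent groups: $m$ Gaussian singletons and $k-m$ many $\phi$-pairs, where $m$ and $\phi$ are chosen below. By our assumption on $d$, the following holds with probability at least $0.99$. Points in different groups are at distance at least $\sqrt d$, and each pair is at distance at most $2\phi\sqrt d$.

Then $\mathrm{opt}\le(k-m)(2\phi\sqrt d)^z$. Every partition into at most $k$ parts, other than the partition into groups, mixes two groups and costs $\Omega(d^{z/2})$. In the partition into groups, every singleton is a seed. That partition is not a sorted clustering if the singletons block some pair in all $t$ orders. In that event, every sorted clustering has ratio
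$$\Omega\big(\phi^{-z}/(k-m)\big).\tag{9}$$

(a) Take $m=k-1$ and $\phi^2=8\ln(100t)/\ln m$. If $\phi>1$, the claim is trivial. Otherwise, by Lemma 6.1 and a union bound, the single pair is blocked in all orders with probability at least $0.95$. Apply (9).

(b) Take $m=\lfloor k/2\rfloor$ and $M=\lfloor k/20\rfloor$. Let $\theta^2=8\ln(1000)/\ln m$ and $\phi=\theta/M$. Given the singletons, let $\pi(\psi)$ be the probability that they block a $\psi$-pair. By Lemma 6.1 and Markov's inequality, $\pi(\theta)\ge1/2$ with probability at least $0.99$.

Let $a,b$ be independent Gaussian vectors, and put $x_i=a\cos(i\phi)+b\sin(i\phi)$. Then $(x_0,x_M)$ is a $\theta$-pair and each $(x_i,x_{i+1})$ is a $\phi$-pair. If the former is blocked, then almost surely so is one of the latter. Hence $\pi(\phi)\ge\pi(\theta)/M$.

The pairs in the dataset are independent of one another. When $\pi(\theta)\ge1/2$, none of them is blocked with probability at most $(1-\frac1{2M})^{k/2}\le e^{-5}$. Now (9) gives $\Omega(k^{z-1}\log^{z/2}k)$.

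(c) Almost surely, each order agrees on the dataset with the order of a non-zero linear functional. Normalize it so that the two points of a $\phi$-pair get standard Gaussian values $\xi,\xi'$. For a large constant $a=a(t)$, we have $|\xi|\le a$ and $|\xi-\xi'|\ge\phi/a$ except with probability $1/(100t)$. The interval between them then has Gaussian measure $\Omega_t(\phi)$.

Take $m=k-1$ and $\phi=a'/k$ for a large constant $a'=a'(t)$. The pair is then blocked in all orders with probability at least $0.95$, and (9) applies. ∎

*Proof of Lemma 6.1.* Let $F(x)$ be the Gaussian measure of the points preceding $x$. For Gaussian $x$, the moment $\mathbb EF(x)^i$ is the probability that $x$ comes last among $i+1$ independent samples. This is $1/(i+1)$, so $F(x)$ is uniform on $[0,1]$.

Put $\delta=m^{-1/2}$. If $|F(x)-F(y)|>\delta$, the pair is unblocked with probability at most $e^{-\sqrt m}$. Otherwise both points lie in one of the sets $A_i=\{i\delta\le F<(i+2)\delta\}$. Each of these has measure at most $2\delta$, and their measures sum to at most $2$. By (G4), this case has probability at most $2(2\delta)^{\tan^2(\theta/2)}\le4m^{-\theta^2/8}$. ∎

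### 6.1 Proof of Theorem 2.3

Put $Q=\lfloor10^{-7}k^2\rfloor$, $\eta=3Q^{-1/t}$ and $w=\lfloor1/(4\eta^2)\rfloor$. If $w=0$, the claim is trivial. Otherwise $w=\Omega(k^{4/t})$.

Take $21$ Gaussian distributions with identity covariance whose means are at least $10\sqrt{wd}$ apart. Choose one of them, indexed by $a$, uniformly at random, and draw two *light* points from it. Draw $k-1$ *heavy* points from the other twenty, divided as evenly as possible. Include $w$ copies of each heavy point and one copy of each light point.

With probability at least $0.99$, distances within each distribution lie in $[\sqrt d,2\sqrt d]$, and all other distances exceed $8\sqrt{wd}$. Merging the two light points then costs at most $2d$. Merging any other two locations costs at least $wd/2$.

There are $k+1$ locations. So an optimal partition of $f(X)$ is obtained by keeping copies together and merging any pair of locations whose merge is cheapest in the image. It therefore suffices to find a heavy pair whose merge is no more expensive in the image than that of the light pair.

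For each distribution $b$, let $m_b$ be a $0.05$-quantile of $\|f(x)-f(y)\|$, where $x,y$ are independent samples from it. Fix a distribution $b$ that minimizes $m_b$. With probability at least $0.9$, we have $a\neq b$ and the light pair has image distance at least $m_b$.

By averaging, some ball of radius $m_b$ in $\mathbb R^t$ has probability at least $0.05$ under the image of distribution $b$. With probability $1-o(1)$, at least $k/500$ heavy points from $b$ land in it. The ball can be covered by $(3/\eta)^t=Q$ balls of radius $\eta m_b$. By the birthday bound, two of these points share a small ball with probability at least $0.99$.

Merging these two points costs at most $w(2\eta m_b)^2/2\le m_b^2/2$ in the image. This is at most the cost of merging the light pair. ∎

## 7 Computing the Projection

*Proof of Theorem 2.4.* As usual, we assume $d\le\mathrm{nnz}(X)$ and count arithmetic operations and random draws at unit cost.

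*Reducing the dimension.* Let $m=\lceil\varepsilon'\ln k\rceil$, where $\varepsilon'$ is a small multiple of $\varepsilon$. Let $\Pi$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries. Our map is $f\circ\Pi$, with $t=2$.

The chi-squared lower tail gives $\Pr[\|\Pi y\|\le\eta\|y\|]\le(e\eta^2)^{m/2}\le k^{-3}$ for a constant $\eta=\eta(\varepsilon)>0$. So with probability $1-o(1)$, no distance between centers shrinks below $\eta$ times its value. Let $c(x)$ be the center nearest to $x$. Then every $u\in C$ satisfies
$$\|x-u\|\le\|x-c(x)\|+\eta^{-1}\big(\|\Pi(x-c(x))\|+\|\Pi(x-u)\|\big).$$
This is the lifting argument of [CEMMP15, CHHVW23].

By Markov's inequality, $\sum_x\|\Pi(x-c(x))\|^2\le100\,\mathrm{cost}_2(X,C)$ with probability at least $0.99$. Applying Theorem 2.1(a) to $\Pi X$ and $\Pi C$ gives the cost bound. Computing $\Pi X$, and then four true distances per point, takes time $O(\mathrm{nnz}(X)\log k+n\log k)$.

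*Evaluating labels.* With high probability, $\Pi$ distorts all distances by at most $n^{O(1)}$. By Lemma 3.3, only $O(\log(n\Phi))$ levels then matter, again with high probability. Above them all points have equal labels, and the lowest of them separates all distinct points. Our analysis uses only that cells are intervals, so labels within a level may be ordered arbitrarily.

Consider one level, rescaled so that $\ell=0$. Substitute $\tau=se^{-\|g\|^2/2}$. The pairs $(g,\tau)$ form a Poisson process of constant intensity $(2\pi)^{-m/2}$. The winner at $x$ minimizes $\tau e^{\|g-x\|^2/2}$.

By Section 3.2, this minimum has distribution $\mathrm{Exp}(1)$, and the winner has $g-x\sim N(0,I_m)$. Take $N=(n\Phi)^{O(1)}$ sufficiently large and $S=\ln N$. Except with probability $O(1/N)$, the minimum is at most $S$ and the winner has $\tau\ge e^{-O(m+\ln N)}$.

Split the process into classes. Class $0$ has $Se^{-m}<\tau\le S$. For $i\ge1$, class $i$ has $Se^{-2^im}<\tau\le Se^{-2^{i-1}m}$. Only $O(\log\log N)$ classes need to be searched.

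Generate class $i$ lazily on a grid of side $2^{i/2}$, storing the visited cubes in a dictionary. A cube holds at most $S$ points of its class in expectation. A winner in class $i$ lies within distance $\sqrt{2^{i+1}m}$ of $x$. By a volume comparison, this ball meets $2^{O(m)}$ cubes.

Each label therefore takes expected time $2^{O(m)}\mathrm{polylog}\,N\le k^\varepsilon\,\mathrm{polylog}(n\Phi)$. Sorting the label sequences and scanning the two lists completes the algorithm. ∎

## 8 Conclusion and Limitations

For $k$-means, the best ratio achievable by sorting $t$ oblivious coordinates is $\Theta(k\log k)$ when $t=1$ and $\Theta(\log k/\log t)$ when $2\le t\le k$. Reaching a logarithmic ratio in constant dimension requires a non-linear map and a second coordinate. It also requires using the image for something other than its Euclidean $k$-means objective.

Our results concern what a projection can preserve. Theorem 2.4 takes centers as input, and they must be chosen independently of the map. The theorem does not improve the time–approximation tradeoff of unrestricted algorithms such as [JJLL25], and it is slower than PRONE. We have not optimized constants or run experiments.

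Two questions remain. For $k$-median with one list, the optimal ratio lies between $\Omega(\sqrt{\log k})$ and $O(\log k)$. It is also open whether a two-list map with the optimal ratio can be evaluated in polylogarithmic time per point.

## References

- [AI06] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.
- [AV07] D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. SODA 2007.
- [BCG05] M. Bawa, T. Condie and P. Ganesan. LSH forest: self-tuning indexes for similarity search. WWW 2005.
- [CCGGP98] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.
- [CEMMP15] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. STOC 2015.
- [CHHVW23] M. Charikar, M. Henzinger, L. Hu, M. Vötsch and E. Waingarten. Simple, scalable and effective clustering via one-dimensional projections. arXiv:2310.16752, 2023.
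- [CHJ20] T. M. Chan, S. Har-Peled and M. Jones. On locality-sensitive orderings and their applications. SIAM J. Comput., 2020.
- [CJLW22] X. Chen, R. Jayaram, A. Levi and E. Waingarten. New streaming algorithms for high dimensional EMD and MST. STOC 2022.
- [CL26] S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
- [CLNSS20] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler and O. Svensson. Fast and accurate k-means++ via rejection sampling. NeurIPS 2020.
- [DSS24] A. Draganov, D. Saulpic and C. Schwiegelshohn. Settling time vs. accuracy tradeoffs for clustering big data. arXiv:2404.01936, 2024.
- [Fil23] A. Filtser. Labeled nearest neighbor search and metric spanners via locality sensitive orderings. SoCG 2023.
- [FRT04] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci., 2004.
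- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
- [JJLL25] S. H.-C. Jiang, Y. Jin, J. Lou and P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.
- [KO12] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC 2012.
- [KSH09] Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. Ann. Probab., 2009.
- [MMR19] K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. STOC 2019.
- [MNP07] R. Motwani, A. Naor and R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.
- [NSIZ21] S. Narayanan, S. Silwal, P. Indyk and O. Zamir. Randomized dimensionality reduction for facility location and single-linkage clustering. ICML 2021.
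- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Smi90] R. L. Smith. Max-stable processes and spatial extremes. Manuscript, 1990.
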